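# Shared subtasks and the limits of coherent loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

In goal scoring, each goal is a set of subtasks, and the decision maker wants to miss few goals. Yang, Sim and Xu bound the fraction of missed goals by a quasi-convex "minimal coherent loss". We show that this loss need not be minimal when goals share subtasks, and we determine how far it can be improved. We first give a formula for the lower envelope of all quasi-convex upper bounds that are nowhere worse than it. Suppose that goals have at most $d\ge2$ subtasks and that each subtask lies in a vanishing fraction of the goals. Then, up to a vanishing additive term, the worst-case ratio of the coherent loss to the envelope is exactly $d^d/(d-1)^{d-1}\sim ed$. The best ratio for a single quasi-convex bound is an explicit constant $\kappa_d\sim\ln d$. We construct a loss that attains $\kappa_d$. It satisfies the coherence axioms with monotonicity taken subtask by subtask, whereas the original monotonicity axiom forces a ratio linear in $d$. Over a rational polyhedron, a polynomial-time algorithm finds a decision with the same guarantee, and a smaller factor is impossible unless P = NP. If subtasks may lie in arbitrarily many goals, both guarantees hold with factor $2\kappa_d$.

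**Keywords** Satisficing · Goal scoring · Coherent loss · Quasi-convexity · Unique coverage · Hardness of approximation

**Mathematics Subject Classification** 90C29 · 90C60

## 1 Introduction

A satisficing decision maker, in the sense of Simon [16], judges an action by the aspiration levels that it meets. When these levels cannot all be met, it is natural to count. Yang, Sim and Xu [17] formalized this as *goal scoring*: a goal is achieved when all of its subtasks are, and the aim is to minimize the fraction $\varrho$ of goals missed.

The problem is NP-hard, so one looks for upper bounds on $\varrho$ with convex level sets. For classification, where each goal has a single subtask of its own, Yang and Xu [18] found the tightest such bound under a list of axioms. In [17] this *minimal coherent loss* $\overline\rho$ was extended to goals with several, possibly shared, subtasks, and it was stated to remain the tightest.

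With shared subtasks that statement fails, already for the three edges of a triangle. This paper asks how much room for improvement there is, and how much of it one loss function or one efficient algorithm can use.

Call a quasi-convex function $\rho$ with $\varrho\le\rho\le\overline\rho$ a *refinement*. Our first result is a formula for the pointwise minimum $\underline\rho$ of all refinements. This envelope is the strongest guarantee obtainable from any loss that is nowhere worse than $\overline\rho$. It need not be quasi-convex, so we use it as a benchmark.

Let goals have at most $d\ge2$ subtasks, and let each subtask lie in a vanishing fraction of the goals. Up to a vanishing additive term, the worst-case ratios to the envelope are exactly as follows.

| Method | Ratio | $d=2$ | $d\to\infty$ |
|---|---|---|---|
| The loss $\overline\rho$ of [17] | $d^d/(d-1)^{d-1}$ | 4 | $\sim ed$ |
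| Best single quasi-convex bound | $\kappa_d$ | 2 | $\sim\ln d$ |
| Best polynomial-time decision over polyhedra, if P ≠ NP | $\kappa_d$ | 2 | $\sim\ln d$ |

If a subtask may lie in many of the $n$ goals, the first ratio can be as large as $n$, even for $d=2$. The other two stay at most $2\kappa_d$.

The lower bounds in the table persist when the benchmark is restricted to refinements that satisfy every axiom of [17]. In particular, a minimal coherent loss does not exist in general, even up to a constant factor. The loss that attains $\kappa_d$ weakens one axiom, monotonicity, to its usual coordinatewise form. We show that the original axiom is incompatible with a logarithmic ratio to $\underline\rho$.

Section 2 recalls the model and gives two examples. Section 3 presents the results, and Sect. 4 relates them to earlier work. The longer proofs are collected in Sect. 5, and Sect. 6 concludes.

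**Notations** Vectors are in boldface, $\mathbf e$ is the all-ones vector, and $[m]=\{1,\dots,m\}$. Inequalities between vectors are coordinatewise. A maximum over the empty set is zero.

## 2 Goal scoring with shared subtasks

A *goal system* $\mathcal G$ is a list of nonempty sets $\mathcal G_1,\dots,\mathcal G_n$ with union $[m]$. It is thus a bipartite graph between goals and subtasks, and two goals may consist of the same subtasks. The system has *width at most $d$* if $|\mathcal G_i|\le d$ for all $i$. We write $\deg j$ for the number of goals containing subtask $j$, and $\Delta=\max_j\deg j$. For $B\subseteq[m]$ let
$$\Gamma(B)=\{i:\mathcal G_i\cap B\neq\emptyset\},\qquad f(B)=|\Gamma(B)|.$$

Subtask $j$ has a premium $u_j$, and it fails if $u_j<0$. Let $N(\mathbf u)$ be the set of failed subtasks, and let $\tilde u_i=\min_{j\in\mathcal G_i}u_j$. The *goal miss* and the loss of [17] are
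$$\varrho(\mathbf u)=\frac{f(N(\mathbf u))}{n},\qquad \overline\rho(\mathbf u)=\frac1n\max\Big\{|I|:I\subseteq[n],\ \sum_{i\in I}\tilde u_i<0\Big\}.$$

**Definition 1** ([17]) A *coherent loss function* (CLF) assigns to each goal system a quasi-convex, lower semi-continuous function $\rho:\mathbb R^m\to[0,1]$ with the following properties.

1. $\rho(\mathbf u)=0$ exactly when $\mathbf u\ge\mathbf 0$.
2. $\rho(\mathbf u)=1$ when $\mathbf u<\mathbf 0$.
3. $\tilde{\mathbf u}\ge\tilde{\mathbf v}$ implies $\rho(\mathbf u)\le\rho(\mathbf v)$.
4. Relabeling the goals, and the subtasks together with their premia, preserves the loss.
5. $\rho(\alpha\mathbf u)=\rho(\mathbf u)$ for $\alpha>0$.

The function $\overline\rho$ is a CLF, and $\overline\rho\ge\varrho$ [17, Theorem 2(1)]. To define another CLF it suffices to do so on one system and its relabelings, and to use $\overline\rho$ on all other systems. We do this without further comment.

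**Definition 2** For a fixed system, a *bound* is a quasi-convex function $\rho:\mathbb R^m\to[0,1]$ with $\rho\ge\varrho$. A *refinement* is a bound with $\rho\le\overline\rho$.

### Example 1: the triangle

Take the goals $\{1,2\},\{1,3\},\{2,3\}$. Let $a\le b$ be the two smallest premia, so that $\tilde{\mathbf u}$ has entries $a,a,b$. Define
$$\rho(\mathbf u)=\begin{cases}0,&a\ge0,\\ 2/3,&a<0\le a+b,\\ 1,&a+b<0.\end{cases}$$
Its proper level sets are the orthant and the cone $\{u_j+u_l\ge0\text{ for all }j\ne l\}$. Since $a=\min_i\tilde u_i$ and $b=\max_i\tilde u_i$, Property 3 holds. Hence $\rho$ is a CLF. If $a<0$, then $\overline\rho$ equals $2/3$ when $2a+b\ge0$ and equals $1$ otherwise. So $\rho$ is a refinement, and
$$\rho(-1,1,1)=2/3<1=\overline\rho(-1,1,1).$$

This contradicts Theorems 2(3) and 3 of [17]. It also contradicts the "only if" part of the representation theorem there, which forces the value $1$ whenever $\sum_i\tilde u_i<0$. The argument in [17, Sect. 6.1] treats the goals as interchangeable blocks of a partition, which the axioms do not guarantee. Our examples do not concern the classification setting of [18].

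### Example 2: a common prerequisite

Take $n-1\ge1$ copies of the goal $\{1\}$ and one goal $\{1,2\}$. The proper level sets of $\varrho$ are the orthant and the half-plane $\{u_1\ge0\}$, so $\varrho$ is itself a CLF on this system. At $\mathbf u=(0,-1)$ we have $\varrho=1/n$ and $\overline\rho=1$. No larger ratio is possible, since $\varrho\ge1/n$ whenever $\overline\rho>0$.

## 3 Refining the coherent loss

### 3.1 The envelope of all refinements

For $B\subseteq[m]$ define
$$S(B,\mathbf u)=\sum_{i\in\Gamma(B)}\ \max_{j\in B\cap\mathcal G_i}u_j,\qquad \underline\rho(\mathbf u)=\frac1n\max\{f(B):S(B,\mathbf u)<0\}.\tag{1}$$
While $\overline\rho$ scores a goal by its worst subtask, (1) scores it by its best subtask in $B$.

Call a system *rigid* if every singleton $\{j\}$ is a goal and the multiplicities of these $m$ goals are distinct.

**Theorem 1** (Envelope Theorem) *For every goal system the following holds.*

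1. *Every refinement $\rho$ satisfies $\rho\ge\underline\rho$.*
2. *For every $\mathbf u$, some refinement satisfies $\rho(\mathbf u)=\underline\rho(\mathbf u)$.*
3. *If the system is rigid, that refinement can be chosen to be a CLF.*

*Proof* **Claim 1** Suppose $S(B,\mathbf u)<0$. Put $k=f(B)$ and $\epsilon=-S(B,\mathbf u)/k>0$. Define $v_j=-u_j-\epsilon$ for $j\in B$, and $v_j=M:=\max_{l\in B}v_l$ otherwise. For $i\in\Gamma(B)$,
$$\tilde v_i=-\max_{j\in B\cap\mathcal G_i}u_j-\epsilon\le M.$$
These $k$ numbers sum to zero, so $M\ge0$. All other entries of $\tilde{\mathbf v}$ equal $M$. Thus any $k$ or more entries have a nonnegative sum, and $\rho(\mathbf v)\le\overline\rho(\mathbf v)<k/n$.

The midpoint of $\mathbf u$ and $\mathbf v$ is negative on $B$, so its loss is at least $k/n$. Quasi-convexity gives $\rho(\mathbf u)\ge k/n$.

**Claim 2** Order the subtasks so that $u_j$ is nondecreasing. Let $j(i,B)$ be the last element of $B\cap\mathcal G_i$ in this fixed order, and set
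$$\rho(\mathbf v)=\frac1n\max\Big\{f(B):\sum_{i\in\Gamma(B)}v_{j(i,B)}<0\Big\}.$$
Each nonempty level set is defined by homogeneous linear inequalities $\mathbf p^\top\mathbf v\ge0$ with $\mathbf p\ge\mathbf 0$. Hence $\rho$ is quasi-convex, lower semi-continuous, scale invariant and nonincreasing in $\mathbf v$. Taking $B=N(\mathbf v)$ shows $\rho\ge\varrho$, and $v_{j(i,B)}\ge\tilde v_i$ shows $\rho\le\overline\rho$. By the choice of the order, $\rho(\mathbf u)=\underline\rho(\mathbf u)$.

**Claim 3** Properties 1 and 2 follow from $\varrho\le\rho\le\overline\rho$. In a rigid system $\tilde{\mathbf u}\ge\tilde{\mathbf v}$ implies $\mathbf u\ge\mathbf v$, which gives Property 3. No nontrivial permutation of the subtasks preserves the system. So $\rho$ transfers unambiguously to all relabeled systems, which gives Property 4. □

If the goals are disjoint, choosing one worst subtask per goal shows that $\underline\rho=\overline\rho$. Every strict refinement therefore comes from sharing.

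The condition $\rho\le\overline\rho$ excludes losses that are tailored to one point and useless elsewhere. For instance, fix $\mathbf u$ on a rigid system. Let $\rho(\mathbf v)$ be $0$ if $\mathbf v\ge\mathbf0$, be $\varrho(\mathbf u)$ if $\emptyset\ne N(\mathbf v)\subseteq N(\mathbf u)$, and be $1$ otherwise. This CLF is a bound and is exact at $\mathbf u$.

Example 2 relies on a subtask that lies in every goal. The next result gives the exact gap when no subtask is so influential. Let $c_d=d^d/(d-1)^{d-1}$.

**Theorem 2** *Let $d\ge2$ and $\epsilon\in(0,1)$.*

1. *There is $\delta>0$ such that $\overline\rho\le c_d\,\underline\rho+\epsilon$ on every system of width at most $d$ with $\Delta\le\delta n$.*
2. *Some rigid system of width at most $d$ with $\Delta\le\epsilon n$ has a point $\mathbf u$ with $\overline\rho(\mathbf u)=1$ and $\underline\rho(\mathbf u)\le1/c_d+\epsilon$.*

### 3.2 An optimal loss function

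The refinement in Theorem 1 depends on $\mathbf u$. We now look for one bound that competes with all refinements at once. For a probability vector $\boldsymbol\pi$ on $[d]$, define
$$g_{\boldsymbol\pi}(q)=\sum_{\sigma=1}^d\pi_\sigma\,\sigma q(1-q)^{\sigma-1},\qquad \beta(\boldsymbol\pi)=\max_{0\le q\le1}g_{\boldsymbol\pi}(q),\qquad \kappa_d=\frac1{\min_{\boldsymbol\pi}\beta(\boldsymbol\pi)}.$$
Here $g_{\boldsymbol\pi}(q)$ is the probability that sampling at rate $q$ picks exactly one element from a set whose size has law $\boldsymbol\pi$.

**Proposition 1** *Let $H_d=\sum_{\sigma\le d}1/\sigma$. Then $H_d\le\kappa_d\le e\ln(d+1)$. Moreover, $\kappa_2=2$ and $\kappa_d=(1+o(1))\ln d$.*

*Proof* The choice $\pi_\sigma=1/(\sigma H_d)$ gives $g_{\boldsymbol\pi}\le1/H_d$. For every $\boldsymbol\pi$ and $a\in(0,1)$,
$$\beta(\boldsymbol\pi)\ln(1/a)\ge\int_a^1g_{\boldsymbol\pi}(q)\frac{dq}q=\sum_\sigma\pi_\sigma(1-a)^\sigma\ge(1-a)^d.$$
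Take $a=1/(d+1)$ for the explicit bound and $a=1/(d\ln d)$ for the asymptotic one. For $d=2$ we always have $g_{\boldsymbol\pi}(1/2)=1/2$, and this is the maximum when $\pi_2=1$. □

For nonempty $B\subseteq[m]$ let
$$w_j(B)=|\{i:\mathcal G_i\cap B=\{j\}\}|,\qquad W(B)=\sum_jw_j(B),\qquad D(B)=\max_{j\in B}\deg j.$$
Thus $W(B)$ counts the goals that meet $B$ exactly once. Call $B$ *balanced* if $W(B)\ge2D(B)$.

**Definition 3** *(Isolation Loss)* For a system of width at most $d$, let
$$\psi(\mathbf u)=\max\Big(\{2\deg j:u_j<0\}\cup\{W(B):B\text{ balanced},\ \mathbf w(B)^\top\mathbf u<0\}\Big).$$
The *isolation loss* is $\hat\rho=\min\{1,\kappa_d\psi/n\}$.

**Theorem 3** *The isolation loss is a lower semi-continuous bound. It satisfies Properties 1, 2, 4 and 5, and it is nonincreasing in $\mathbf u$. On every system of width at most $d$,*
$$\hat\rho\ \le\ \kappa_d\big(\underline\rho+\min\{\underline\rho,\Delta/n\}\big).\tag{2}$$
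*In particular, $\hat\rho\le2\kappa_d\,\rho$ for every refinement $\rho$.*

Our main lower bound says that the constant $\kappa_d$ in (2) cannot be reduced, for any $d\ge2$ and by any quasi-convex bound.

**Theorem 4** *Let $d\ge2$ and $\epsilon>0$. There are a rigid system of width at most $d$ with $\Delta\le\epsilon n$ and points $\mathbf u^1,\dots,\mathbf u^T$ such that*
$$\underline\rho(\mathbf u^t)\le\frac1{\kappa_d}+\epsilon\quad\text{for all }t,\qquad \varrho\Big(\frac1T\sum_t\mathbf u^t\Big)\ge1-\epsilon.$$
*Consequently, every bound is at least $1-\epsilon$ at a point where some CLF between $\varrho$ and $\overline\rho$ is at most $1/\kappa_d+\epsilon$.*

On systems in which every singleton is a goal, $\hat\rho$ satisfies Property 3 as well. For that class, Theorems 3 and 4 hold entirely within the axioms of [17]. On general systems, Property 3 has a price.

**Proposition 2** *Let $d\ge3$ and $\epsilon>0$. There is a system of width at most $d$ with $\Delta\le\epsilon n$ on which every bound $\rho$ satisfying Property 3 has a point with $\rho(\mathbf u)\ge1-\epsilon$ and $\underline\rho(\mathbf u)\le1/c_{d-1}+\epsilon$.*

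### 3.3 Optimization with the isolation loss

Let the feasible decisions form a nonempty polyhedron $P$ in variables $(\mathbf u,\mathbf z)$, given by rational inequalities. By Theorem 1, the best guarantee offered by minimizing any refinement, tractable or not, is
$$\rho^*=\min_{(\mathbf u,\mathbf z)\in P}\underline\rho(\mathbf u).$$
We do not claim that $\hat\rho$ can be evaluated efficiently. Its guarantee can be realized without evaluating it.

**Theorem 5** *Given $P$ and a system of width at most $d$, a deterministic polynomial-time algorithm finds $(\mathbf u,\mathbf z)\in P$ with*
$$\varrho(\mathbf u)\le\min_P\hat\rho\le\kappa_d\big(\rho^*+\min\{\rho^*,\Delta/n\}\big).$$

An algorithm need not be based on a quasi-convex loss, so Theorem 4 does not limit it. Nevertheless, the same constant is the computational threshold.

**Theorem 6** *Fix $d\ge2$ and $\epsilon\in(0,1/4)$. Given a nonempty rational polytope $P$ and a rigid system of width at most $d$ with $\Delta\le\epsilon n$, it is NP-hard to distinguish between the following cases:*

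1. *$\rho^*\le1/\kappa_d+\epsilon$;*
2. *$\varrho(\mathbf u)\ge1-\epsilon$ at every point of $P$.*

## 4 Connections with earlier work

### 4.1 CVaR and the Lovász hinge

The level sets of $\overline\rho$ are conditional value-at-risk (CVaR) constraints on $\tilde{\mathbf u}$. Nemirovski and Shapiro [13] showed that CVaR is the best approximation of a chance constraint generated by a convex majorant of the indicator. It can be tuned to an instance by scaling the constraints, as in Chen et al. [4], or the scenarios, as in Jiang and Chen [12]. The latter paper also proves that optimizing the scenario weights is NP-hard.

Such scalings generally gain at some points and lose at others. Indeed, Theorem 1 rules out a uniform gain when the goals are disjoint. Refinements lose nowhere, and they draw on the pattern of sharing.

The surrogate $\sum_i\max\{0,1-\tilde u_i\}$, minimized over a scale parameter in [17], is the Lovász hinge of Yu and Blaschko [19] for the submodular function $f$. The linear forms in the proof of Theorem 1(2) are Edmonds' greedy vectors [6] for the restrictions of $f$.

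### 4.2 Unique coverage and pricing

Maximizing $W(B)$ is the unique coverage problem. Demaine et al. [5] gave a logarithmic approximation, and Lemma 2 below is the standard sampling argument with the constant optimized. Guruswami and Lee [10] proved a matching $\Omega(\log d)$ hardness for sets of size at most $d$. Mixing sets of many sizes is a familiar device from these papers.

Their lower bounds concern a different objective, since in (1) a goal that meets $B$ several times still contributes. The relevant quantity for us is a revenue: $B$ is an assortment, and each goal buys its cheapest item in $B$, as in the min-buying model of [15]. Our construction combines mixed sizes with the equal-revenue distribution of auction theory (see, e.g., [11]). The new step is a self-similar law for the prices inside a goal. Under this law the revenue of *every* assortment telescopes into an isolation probability.

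The algorithm uses the round-or-cut idea of Carr et al. [3].

## 5 Proofs of technical results

We prove the upper bounds first, and then derive all lower bounds from one construction.

### 5.1 Proof of Theorem 3

The first lemma converts an inequality on uniquely met goals into a witness for (1).

**Lemma 1** *If $\mathbf 0\le\mathbf w\le\mathbf w(B)$ and $\mathbf w^\top\mathbf u<0$, then $n\underline\rho(\mathbf u)\ge\sum_jw_j-D(B)$.*

*Proof* Write $W=\sum_jw_j$ and $D=D(B)$. We may assume $W>D$. Sort $B$ by nondecreasing premium. Since $f(B)\ge W$, there is a shortest initial segment $A$ with $f(A)>W-D$. One subtask adds at most $D$ goals, so $f(A)\le W$. It suffices to show that $S(A,\mathbf u)<0$.

Let $\theta=\max_{j\in A}u_j$. The case $\theta<0$ is immediate, so assume $\theta\ge0$. Each goal in $\Gamma(A)$ contributes at most $\theta$ to $S(A,\mathbf u)$. For $j\in A$, the $w_j(B)$ goals that meet $B$ only in $j$ contribute exactly $u_j$ each. Hence
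$$S(A,\mathbf u)\le\theta f(A)-\sum_{j\in A}w_j(\theta-u_j)\le\theta W-\sum_{j\in B}w_j(\theta-u_j)=\mathbf w^\top\mathbf u<0.$$
The second inequality uses $f(A)\le W$ and the fact that $u_j\ge\theta$ on $B\setminus A$. □

**Lemma 2** *Given a nonempty $N\subseteq[m]$ in a system of width at most $d$, one can find in polynomial time a set $B\subseteq N$ with $W(B)\ge f(N)/\kappa_d$.*

*Proof* Let $\pi_\sigma$ be the fraction of goals in $\Gamma(N)$ that meet $N$ in exactly $\sigma$ subtasks. Retaining each element of $N$ independently with probability $q$ gives $\mathbb E\,W(B)=f(N)g_{\boldsymbol\pi}(q)$, where $W(\emptyset)=0$. For some $q$ this is at least $f(N)/\kappa_d$. Conditioning on $|B|$ shows that a uniformly random subset of some fixed size does as well.

For each size, apply the method of conditional expectations, and keep the best result. Each conditional expectation is a sum of $n$ hypergeometric probabilities, so it is computable in polynomial time. □

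We now prove the theorem. For $k\ge0$, the set $\{\psi\le k\}$ is defined by
$$u_j\ge0\quad\text{if }2\deg j>k,\qquad \mathbf w(B)^\top\mathbf u\ge0\quad\text{if $B$ is balanced and }W(B)>k.\tag{3}$$
This gives quasi-convexity, lower semi-continuity, scale invariance and coordinatewise monotonicity. Properties 1 and 4 are immediate from the definition.

Suppose $N(\mathbf u)\ne\emptyset$, and take $B\subseteq N(\mathbf u)$ from Lemma 2. If $B$ is balanced, then $\mathbf w(B)^\top\mathbf u<0$ gives $\psi(\mathbf u)\ge W(B)$. Otherwise $\psi(\mathbf u)\ge2D(B)>W(B)$. Hence $\hat\rho\ge\varrho$, which also gives Property 2.

Finally, let $r=n\underline\rho(\mathbf u)$. If $u_j<0$, then $\deg j\le\min\{r,\Delta\}$, by taking $B=\{j\}$ in (1). If $B$ is balanced and $\mathbf w(B)^\top\mathbf u<0$, then Lemma 1 gives $r\ge W(B)-D(B)\ge D(B)$. So every number in the definition of $\psi(\mathbf u)$ is at most $r+\min\{r,\Delta\}$. This proves (2). □

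### 5.2 Proof of Theorem 5

For $k=0,\dots,2n$, let $P_k$ be $P$ with the inequalities (3) added. Each inequality has polynomial encoding length. Given a separation oracle for such a polyhedron, the ellipsoid method finds a point in it, or proves it empty, in polynomial time [9, Sect. 6.4].

We answer a query $(\mathbf u,\mathbf z)$ as follows.

1. If the point is outside $P$, return a violated inequality of $P$.
2. If $\mathbf u\ge\mathbf0$, accept the point. Otherwise compute $B\subseteq N(\mathbf u)$ by Lemma 2, and accept the point if $W(B)\le k$.
3. If $W(B)>k$ and $B$ is balanced, return the inequality $\mathbf w(B)^\top\mathbf u\ge0$. If $W(B)>k$ and $B$ is not balanced, return $u_j\ge0$ for some $j\in B$ of largest degree.

An inequality returned in the last step belongs to (3) and is violated by the query. In particular, every point of $P_k$ is accepted. Any accepted point lies in $P$ and has $\varrho(\mathbf u)\le\kappa_dk/n$.

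Stop the run at the first acceptance. Until then, all answers are those of a valid separation oracle. So if $P_k\ne\emptyset$, we obtain an accepted point in polynomial time. Run the procedure for every $k$ and return the accepted point of least goal miss. The run with $k=\min_P\psi$ gives the first inequality of the theorem, and (2) gives the second. □

### 5.3 Proof of Theorem 2(1)

Put $\eta=\epsilon/(3c_d)$ and $\delta=\eta^3/(4d)$. We may assume $k=n\overline\rho(\mathbf u)\ge1$. Choose $I$ with $|I|=k$ and $\sum_{i\in I}\tilde u_i<0$. For each $i\in I$, choose $j(i)\in\mathcal G_i$ with $u_{j(i)}=\tilde u_i$.

Let $B$ contain each subtask independently with probability $1/d$. The event $E_i=\{B\cap\mathcal G_i=\{j(i)\}\}$ has probability at least $1/c_d$. Hence
$$Z_i=\frac{\mathbf 1[E_i]}{c_d\,\mathbb P(E_i)}$$
lies in $[0,1]$ and has mean $1/c_d$. Let $F$ be the event that $\sum_{i\in I}Z_i\ge k/c_d-\eta n$.

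Each goal meets at most $d\Delta$ goals. Fix $i$, and consider the sum of $Z_l$ over those $l\in I$ with $\mathcal G_l\cap\mathcal G_i=\emptyset$. This sum is independent of $E_i$. Its mean is at least $k/c_d-\eta n/2$, and its variance is at most $nd\Delta$. By Chebyshev's inequality,
$$\mathbb P(F\mid E_i)\ge1-\frac{4d\Delta}{\eta^2n}\ge1-\eta.$$
Thus $(1-\eta)/c_d\le\mathbb E[\mathbf 1[F]Z_i]\le1/c_d$.

Set $b_i=1$ if $\tilde u_i<0$, and $b_i=1-\eta$ otherwise. Then
$$\mathbb E\Big[\mathbf 1[F]\sum_{i\in I}b_iZ_i\tilde u_i\Big]\le\frac{1-\eta}{c_d}\sum_{i\in I}\tilde u_i<0.$$
Choose an outcome in $F$ for which the inner sum is negative, and put $w_j=\sum_{i:j(i)=j}b_iZ_i$. We have $\mathbf0\le\mathbf w\le\mathbf w(B)$, $\mathbf w^\top\mathbf u<0$ and $\sum_jw_j\ge k/c_d-2\eta n$. Since $\Delta\le\eta n$, Lemma 1 gives $n\underline\rho(\mathbf u)\ge k/c_d-3\eta n$, as required. □

### 5.4 The lower bound construction

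For a price vector $\mathbf x\ge\mathbf0$, define the revenue
$$R(\mathbf x)=\frac1n\max_{B\subseteq[m]}\sum_{i\in\Gamma(B)}\ \min_{j\in B\cap\mathcal G_i}x_j.$$
Since $S(B,\theta\mathbf e-\mathbf x)\ge\theta f(B)-nR(\mathbf x)$, we have
$$\underline\rho(\theta\mathbf e-\mathbf x)\le R(\mathbf x)/\theta\qquad\text{for }\theta>0.\tag{4}$$
We therefore seek price vectors of small revenue whose average is large on some subtask of almost every goal.

**Lemma 3** *Let $\boldsymbol\pi$ be a rational probability vector on $[d]$, and let $\eta>0$. There is a rational $\delta>0$ such that, for every $T\ge1$, some system $\mathcal H$ of width at most $d$ has rational price vectors $\mathbf x^1,\dots,\mathbf x^T\ge\mathbf 0$ with the following properties.*

1. *$R(\mathbf x^t)\le\beta(\boldsymbol\pi)+\eta$ for every $t$.*
2. *If $\mathbf y$ is a probability vector with $\max_ty_t\le\delta$, then $\varrho(\mathbf e-\sum_ty_t\mathbf x^t)\ge1-\eta$.*
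3. *Suppose $\pi_d=1$, and let $G$ be a uniformly random goal. The variables $\max_{j\in G}x^t_j$, $t\in[T]$, are i.i.d. Their law does not depend on $T$, and their mean exceeds $d-\eta$.*

*Proof* **Step 1: the system.** Let $L$ be a large integer, and put
$$\lambda=1/L,\qquad K=L^2,\qquad\alpha=\lambda(1+\lambda).$$
There are *levels* $0,\dots,K$. Level $s\ge1$ has probability $\mu_s=K^{-s}$ and price $a_s=\alpha K^s$. Level $0$ has the remaining probability and price $a_0=0$.

Define distributions $\nu_s$ on $\{0,\dots,s\}$ recursively. The distribution $\nu_0$ is the point mass at $0$. A sample from $\nu_s$ equals $s$ with probability $\lambda$, and is otherwise drawn from $\nu_{s-1}$.

The subtasks are the vectors $j\in\{0,\dots,K\}^T$, with prices $x^t_j=a_{j_t}$. A random goal is generated in two stages:

- Draw $\gamma_1,\dots,\gamma_T$ from $\mu$ and $\sigma$ from $\boldsymbol\pi$, all independently.
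- Draw $J^1,\dots,J^\sigma$ independently from $\nu_{\gamma_1}\times\dots\times\nu_{\gamma_T}$, and put $G=\{J^1,\dots,J^\sigma\}$.

All probabilities are rational. Let $\mathcal H$ list each possible set $G$ with multiplicity proportional to its probability. Every subtask occurs in a goal, because $\nu_K$ has full support.

**Step 2: the revenue.** Fix $t$ and an arbitrary set $B$ of subtasks. The goal $G$ *pays* $\min_{j\in B\cap G}x^t_j$, or zero if $B\cap G=\emptyset$. We bound the expected payment conditionally on all $\gamma_{t'}$ with $t'\ne t$. Under this conditioning $\gamma_t$ still has law $\mu$.

Let $Q_s$ be the probability that one sample lies in $B$, given also that $\gamma_t=s$. It does not depend on $\sigma$. For $s\ge1$, the restriction of $\nu_s$ to the levels below $s$ is $(1-\lambda)\nu_{s-1}$. So, given $\gamma_t=s$, the probability that a sample lies in $B$ and has $t$-th coordinate below $s$ is exactly $(1-\lambda)Q_{s-1}$.

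Put $h(q)=\sum_\sigma\pi_\sigma(1-(1-q)^\sigma)$. Given $\gamma_t=s\ge1$, the goal pays $a_s$ exactly when it meets $B$ but does not meet $B$ at a lower level. This has probability
$$h(Q_s)-h((1-\lambda)Q_{s-1}).$$
Otherwise the goal pays at most $a_{s-1}$. Given $\gamma_t=0$, it pays nothing. Since $\mu_sa_s=\alpha$ and $\mu_sa_{s-1}\le\alpha/K$, the expected payment is at most
$$\alpha+\alpha\sum_{s=1}^K\big[h(Q_s)-h(Q_{s-1})\big]+\alpha\sum_{s=1}^K\big[h(Q_{s-1})-h((1-\lambda)Q_{s-1})\big].$$
The first sum telescopes and is at most $1$. For the second, note that $qh'(q)=g_{\boldsymbol\pi}(q)\le\beta(\boldsymbol\pi)$. Integration gives
$$h(Q)-h((1-\lambda)Q)\le\beta(\boldsymbol\pi)\ln\frac1{1-\lambda}\qquad\text{for }0\le Q\le1.$$
These estimates hold for every $B$ and every value of the conditioning. Therefore
$$R(\mathbf x^t)\le2\lambda(1+\lambda)+\beta(\boldsymbol\pi)\,\frac{1+\lambda}{\lambda}\ln\frac1{1-\lambda}.$$
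The right side does not depend on $T$ and tends to $\beta(\boldsymbol\pi)$ as $L\to\infty$. This proves the first property.

**Step 3: the largest price.** If $\pi_d=1$, the tuples $(\gamma_t,J^1_t,\dots,J^d_t)$ are i.i.d. over $t$, with a law that does not depend on $T$. Moreover,
$$\mathbb E\max_{j\in G}x^t_j\ge K\alpha\big(1-(1-\lambda)^d\big),$$
and the right side tends to $d$. This proves the third property. Fix $L$ large enough for Steps 2 and 3.

**Step 4: averages of prices.** The prices $x^t_{J^1}$, $t\in[T]$, of the first sample are i.i.d. and lie in $[0,a_K]$. Their mean is at least
$$\sum_{s=1}^K\mu_s\lambda a_s=K\lambda\alpha=1+\lambda.$$
If $\max_ty_t\le\delta$, then $\sum_ty_tx^t_{J^1}$ has variance at most $\delta a_K^2$. By Chebyshev's inequality it exceeds $1$ with probability at least $1-\delta a_K^2/\lambda^2$. In that event the subtask $J^1$ fails and $G$ is missed. Any positive rational $\delta\le\eta\lambda^2/a_K^2$ gives the second property. □

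Two operations bring a system into the form required by our theorems.

*Disjoint union.* In a disjoint union of copies of $\mathcal H$, each with its own prices, $R$ and $\varrho$ are the averages of their values on the copies. Taking many copies makes $\Delta/n$ as small as desired.

*Padding.* Repeat every goal $M(m+1)$ times, and then add $j$ copies of $\{j\}$ for each $j\in[m]$. The multiplicity of $\{j\}$ is now congruent to $j$ modulo $m+1$, so the system is rigid. The added singletons form a fraction $\tau\le m/M$ of the goals. Hence $\varrho$ and $\Delta/n$ change by at most $\tau$. Likewise, $R(\mathbf x)$ and $\mathbb E\max_{j\in G}x_j$ change by at most $\tau\|\mathbf x\|_\infty$.

### 5.5 Proofs of Theorem 4, Theorem 2(2) and Proposition 2

In each proof, $\eta$ is sufficiently small in terms of $d$ and $\epsilon$.

*Proof of Theorem 4* By continuity, choose a rational $\boldsymbol\pi$ with $\beta(\boldsymbol\pi)\le1/\kappa_d+\eta$. Apply Lemma 3 with $T\ge1/\delta$. Take many copies with the same prices, pad, and put $\mathbf u^t=\mathbf e-\mathbf x^t$.

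For large $M$, (4) and Lemma 3(1) give $\underline\rho(\mathbf u^t)\le1/\kappa_d+3\eta$. Lemma 3(2) with uniform $\mathbf y$ shows that the average of the $\mathbf u^t$ has goal miss at least $1-2\eta$. By quasi-convexity, any bound is at least $1-2\eta$ at some $\mathbf u^t$. Theorem 1(3) supplies the competing CLF. □

*Proof of Theorem 2(2)* Apply Lemma 3 with $\pi_d=1$ and $T=1$. Here $\beta(\boldsymbol\pi)=(1-1/d)^{d-1}=d/c_d$. After taking copies and padding,
$$R(\mathbf x^1)\le d/c_d+2\eta,\qquad\mathbb E\max_{j\in G}x^1_j>d-2\eta.$$
For $\mathbf u=(d-2\eta)\mathbf e-\mathbf x^1$ we have $\sum_i\tilde u_i<0$, so $\overline\rho(\mathbf u)=1$. By (4),
$$\underline\rho(\mathbf u)\le\frac{d/c_d+2\eta}{d-2\eta}\le\frac1{c_d}+\epsilon.\qquad\square$$

*Proof of Proposition 2* Apply Lemma 3 with $d-1$ in place of $d$ and $\pi_{d-1}=1$. Put $\theta=d-1-\eta$. By Lemma 3(3) and the law of large numbers, we can choose $T$ such that
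$$\frac1T\sum_t\max_{j\in G}x^t_j>\theta\tag{5}$$
for all but an $\eta$ fraction of the goals. Take many copies. Then add to each goal a new subtask of its own, with price zero in every $\mathbf x^t$. Including such a subtask in $B$ cannot raise a payment, so the revenues are unchanged. By (4), the points $\mathbf u^t=\theta\mathbf e-\mathbf x^t$ satisfy $\underline\rho(\mathbf u^t)\le1/c_{d-1}+\epsilon$.

Form $\mathbf v^t$ from $\mathbf u^t$ by lowering the premium of the new subtask of each goal $i$ to $\tilde u^t_i$. No goal minimum changes, so Property 3 gives $\rho(\mathbf v^t)=\rho(\mathbf u^t)$. At the average of the $\mathbf v^t$, the new subtask fails in every goal satisfying (5). Quasi-convexity yields $\max_t\rho(\mathbf u^t)\ge1-\eta$. □

### 5.6 Proof of Theorem 6

We use the hardness of Label Cover, which follows from the PCP theorem [1,2] and parallel repetition [14]; see [7,8] for the regular form. An instance is a biregular bipartite graph $(U,V,E)$ with a map $\phi_{ab}:[T]\to[T']$ on each edge $ab$. A labeling assigns labels in $[T]$ to $U$ and labels in $[T']$ to $V$. It satisfies $ab$ if $\phi_{ab}$ sends the label of $a$ to the label of $b$. For every $\zeta>0$ there are constants $T,T'$ for which it is NP-hard to distinguish these cases: some labeling satisfies all edges, or every labeling satisfies at most a $\zeta$ fraction of them.

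**Step 1: the reduction.** Let $\eta=\epsilon/3$. Choose a rational $\boldsymbol\pi$ with $\beta(\boldsymbol\pi)\le1/\kappa_d+\eta$, take $\delta$ from Lemma 3, and put $\zeta=\eta\delta/2$. By duplicating labels we may assume $T\ge2/\delta$. By taking disjoint copies of the instance we may assume $|U|\ge1/\eta$.

Create one copy of $\mathcal H$ for each $a\in U$, with premium vector $\mathbf u_a$. The polytope has auxiliary probability vectors $\mathbf y_a$ on $[T]$ and $\mathbf z_b$ on $[T']$, and the constraints
$$\mathbf u_a=\mathbf e-\sum_ty_{a,t}\,\mathbf x^t\quad(a\in U),\qquad y_{a,t}\le z_{b,\phi_{ab}(t)}+\frac\delta2\quad(ab\in E,\ t\in[T]).$$
It is nonempty, because uniform vectors $\mathbf y_a$ are feasible.

Pad the system so that $\varrho$, $\Delta/n$ and the revenues change by at most $\eta$. The prices are bounded by a constant, so $M=O(m)$ suffices. Since $\mathcal H$ has constant size, the reduction takes polynomial time. The resulting system is rigid, and $\Delta/n\le2\eta$.

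**Step 2: completeness.** Suppose a labeling satisfies all edges. Its indicator vectors are feasible choices of $\mathbf y_a$ and $\mathbf z_b$. Each copy then carries one of the price vectors $\mathbf x^t$, so the revenue of the whole system is at most $1/\kappa_d+3\eta$. By (4), $\rho^*\le1/\kappa_d+\epsilon$.

**Step 3: soundness.** Suppose every labeling satisfies at most a $\zeta$ fraction of the edges, and take any feasible point. Call $a$ *heavy* if $y_{a,t}>\delta$ for some $t$. Give each heavy $a$ such a label $t$, and label the rest of $U$ arbitrarily. Label each $b\in V$ at random according to $\mathbf z_b$.

Every edge at a heavy vertex is satisfied with probability at least $\delta/2$. By regularity, at most a fraction $2\zeta/\delta=\eta$ of $U$ is heavy. By Lemma 3(2), each of the other copies has goal miss at least $1-\eta$. Allowing for the padding, $\varrho(\mathbf u)\ge1-3\eta=1-\epsilon$. □

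## 6 Conclusion

When goals share subtasks, the coherent loss of [17] can be improved, and (1) gives the exact pointwise limit of its refinements. For goals of at most $d$ subtasks and $\Delta/n\to0$, the worst-case ratio to this limit can be reduced from $c_d\sim ed$ to $\kappa_d\sim\ln d$. No quasi-convex bound does better, and no polynomial-time algorithm over polyhedra does better unless P = NP.

Two questions remain. For unrestricted $\Delta$, we locate the optimal multiplicative factor only between $\kappa_d$ and $2\kappa_d$. Also, Proposition 2 compares a loss satisfying Property 3 with refinements that may violate it. If both must satisfy Property 3, Theorem 4 still applies, but our logarithmic upper bound covers only systems in which every singleton is a goal.

## References

1. Arora, S., Lund, C., Motwani, R., Sudan, M., Szegedy, M.: Proof verification and the hardness of approximation problems. J. ACM **45**, 501–555 (1998)
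2. Arora, S., Safra, S.: Probabilistic checking of proofs: a new characterization of NP. J. ACM **45**, 70–122 (1998)
3. Carr, R.D., Fleischer, L.K., Leung, V.J., Phillips, C.A.: Strengthening integrality gaps for capacitated network design and covering problems. In: Proceedings of SODA, pp. 106–115 (2000)
4. Chen, W., Sim, M., Sun, J., Teo, C.-P.: From CVaR to uncertainty set: implications in joint chance-constrained optimization. Oper. Res. **58**, 470–485 (2010)
5. Demaine, E.D., Feige, U., Hajiaghayi, M., Salavatipour, M.R.: Combination can be hard: approximability of the unique coverage problem. SIAM J. Comput. **38**, 1464–1483 (2008)
6. Edmonds, J.: Submodular functions, matroids, and certain polyhedra. In: Combinatorial Structures and Their Applications, pp. 69–87. Gordon and Breach, New York (1970)
7. Feige, U.: A threshold of ln n for approximating set cover. J. ACM **45**, 634–652 (1998)
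8. Feige, U., Halldórsson, M.M., Kortsarz, G., Srinivasan, A.: Approximating the domatic number. SIAM J. Comput. **32**, 172–195 (2002)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Guruswami, V., Lee, E.: Nearly optimal NP-hardness of unique coverage. SIAM J. Comput. **46**, 1018–1028 (2017)
11. Hart, S., Nisan, N.: Approximate revenue maximization with multiple items. J. Econ. Theory **172**, 313–347 (2017)
12. Jiang, N., Chen, R.: Tightening CVaR approximations via scenario-wise scaling for chance-constrained programming. arXiv:2603.27957 (2026)
13. Nemirovski, A., Shapiro, A.: Convex approximations of chance constrained programs. SIAM J. Optim. **17**, 969–996 (2006)
14. Raz, R.: A parallel repetition theorem. SIAM J. Comput. **27**, 763–803 (1998)
15. Rusmevichientong, P., Van Roy, B., Glynn, P.W.: A nonparametric approach to multiproduct pricing. Oper. Res. **54**, 82–98 (2006)
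16. Simon, H.A.: A behavioral model of rational choice. Q. J. Econ. **69**, 99–118 (1955)
17. Yang, W., Sim, M., Xu, H.: Goal scoring, coherent loss and applications to machine learning. Math. Program. **182**, 103–140 (2020)
18. Yang, W., Xu, H.: The coherent loss function for classification. In: Proceedings of ICML (2014)
19. Yu, J., Blaschko, M.B.: The Lovász hinge: a novel convex surrogate for submodular losses. arXiv:1512.07797 (2015)
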